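# Deep ReLU Networks Distort Curvature Before They Distort Length

Claude

*Autonomous unpublished manuscript*

## Abstract

At He initialization, a ReLU network preserves expected lengths and volumes up to factors that depend only on its architecture. We ask whether it also preserves intrinsic curvature. On average it does: for every architecture, each Lipschitz–Killing curvature of the input is multiplied in expectation by an explicit constant. For an individual network, the answer changes at a new depth scale. At width $n$, all curves in a bounded planar region nearly keep their lengths up to depth $n^{1-\varepsilon}$, but flatness is lost at depth $n^{2/3}$. For polynomially growing depths $L$ up to and including this scale, the mean square curvature in a random disc is asymptotic to an explicit constant times $\text{perimeter}\times L^{3/2}/n$.

## 1 Introduction

One way to judge the complexity of a neural network is to ask what it does to the geometry of its inputs. Hanin, Jeong and Rolnick [11] showed that a ReLU network with the standard initialization barely changes the expected length of a curve, and they bounded its distortion of volume. They suggested that other quantities, including curvature, should behave similarly.

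A ReLU network visibly bends its inputs, but bending need not change geometry: folded paper is still intrinsically flat. We therefore ask whether a random network merely folds a data manifold, or also changes the curvature that would be measured from inside it. The paper makes three contributions.

1. We compute exactly, at every finite width and depth, the expectation of every Lipschitz–Killing curvature of the output (Thm. 3.1). Length, volume and total scalar curvature are special cases.
2. We show that a typical network of width $n$ keeps a plane flat only up to depth $n^{2/3}$, although it preserves the lengths of all curves far beyond this depth (Thm. 4.1).
3. We find the leading constant for the curvature created, including at the critical depth, where this curvature has order one (Thm. 5.2).

Curvature behaves differently from length for the following reason. Expected length is determined by the law of the Jacobian at one input, whereas curvature depends on how the Jacobian changes between inputs. Depth both enlarges the fluctuations of the Jacobian and shortens the distance over which they decorrelate. Curvature is amplified by both effects.

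## 2 Related Work

One line of work measures the size of objects produced by random piecewise linear networks. It covers lengths and volumes of images [11, 19, 21], linear regions and their boundaries [13, 17], and level sets at infinite width [8]. Our exact formula starts from the sign symmetry that Hanin and Nica [12] used at a single input.

A second line studies curvature. For smooth activations, mean-field and infinite-width calculations appear in [1, 18, 24]. The authors of [24] note that their framework does not directly cover ReLU. An empirical notion of holonomy is studied in [20]. The closest result to Thm. 3.1 is that of Krishnan, Taylor and Adler [15], who proved that smooth Gaussian embeddings preserve expected Lipschitz–Killing curvatures. Like them, we use Euler characteristics of slices. Their proof rests on the Gaussian kinematic formula, while a finite ReLU network is neither smooth nor Gaussian.

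Finally, the collapse of angles between inputs has been studied at finite width [14, 16]. Our Lemma B.2 is a local result of this kind for networks with biases. We know of no published result on intrinsic curvature when depth and width grow together.

## 3 Expected Curvature Distortion

### 3.1 Motivation

A random metric can have almost correct lengths and badly biased curvature. On a flat three-torus, multiplying the metric by $e^{2u}$ creates total scalar curvature $2\int e^u|\nabla u|^2$. This is large when $u$ is small but oscillates quickly enough. A deep network also makes small, rapidly varying changes to the metric, so one might expect a similar bias.

### 3.2 Definitions

Let $\mathcal N$ be a fully connected ReLU network with input dimension $n_0$, hidden widths $n_1,\dots,n_L$, and a linear output layer of width $n_{L+1}$. Its parameters are independent centered Gaussians. Weights have variance $2/\text{fan-in}$ and biases have variance $C_b>0$. Put
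$$v_j(k)=2^{j/2}\,\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac{k+1-j}2)}\quad(k\ge j),\qquad v_j(k)=0\quad(k<j).$$
This is the expected $j$-volume spanned by $j$ standard Gaussian vectors in $\mathbb R^k$.

Let $M\subset\mathbb R^{n_0}$ be compact and semialgebraic, and let $F:\mathbb R^{n_0}\to\mathbb R^k$ be continuous and piecewise affine. Write $\chi$ for the Euler characteristic and $G$ for a standard Gaussian $j\times k$ matrix. Define
$$V_j(F;M)=\frac1{v_j(j)}\,\mathbb E_G\int_{\mathbb R^j}\chi\{x\in M:GF(x)=y\}\,dy,\qquad V_j(M)=V_j(\mathrm{id};M).$$
For injective $F$, this is the Crofton formula for the $j$th *Lipschitz–Killing curvature* of $F(M)$ [3]. In general it counts overlaps with multiplicity, as do the integrals for length and volume in [11].

For a closed $d$-manifold, $V_d$ is the volume and $4\pi V_{d-2}$ is the total scalar curvature. In the polyhedral case, this curvature is carried by angle defects [4].

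### 3.3 Results

**Theorem 3.1 (Curvature distortion: Mean).** *For every $M$ and $j$,*
$$\mathbb E\,V_j(\mathcal N;M)=c_jV_j(M),\qquad c_j\approx\Big(\frac{2n_{L+1}}{n_0}\Big)^{j/2}\exp\Big[-\frac{j(3j+2)}8\sum_{\ell=1}^L\frac1{n_\ell}\Big].$$

The exact constant is given in Thm. 5.1. In particular, the expected total scalar curvature has no bias term proportional to volume.

### 3.4 Intuitive explanation

Replacing $\max(z,0)$ by $\min(z,0)$ at a neuron does not change the law of the network. The graphs of these two functions can be cut apart and reassembled into the graphs of $z$ and $0$. A quantity that is additive under cutting and gluing therefore cannot distinguish, on average, a ReLU from a gate frozen at random. The $V_j$ are additive, and a network with frozen gates is affine.

## 4 Further Results

### 4.1 The critical depth

To study individual networks, take $n_0=2$ and $n_1=\dots=n_L=n$. Let $F_\ell:\mathbb R^2\to\mathbb R^n$ be the activations of layer $\ell$ multiplied by $\sqrt{2/n}$, with $F_0(x)=x$. The induced metric
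$$g_\ell=DF_\ell^{\top}DF_\ell$$
has mean $I$ and is constant on polygonal cells. Its curvature is the signed measure
$$K_\ell=\sum_{\text{vertices }v}\big(2\pi-\text{total }g_\ell\text{-angle at }v\big)\,\delta_v .$$
Angles in degenerate cells are defined using $g_\ell+tI$ with $t\downarrow0$. The curvature in a disc is the angle through which a vector turns under parallel transport around its boundary.

Fix a real window $\omega\in C_c^\infty(\mathbb R^2)$ with $\int\omega^2=1$. Let $\rho$ be uniform on $[\rho_1,\rho_2]$, where $0\le\rho_1<\rho_2$, and let $P=\pi(\rho_1+\rho_2)$ be the mean perimeter. For a given network, define
$$\mathcal D=\mathbb E_\rho\int_{\mathbb R^2}\Big(\int_{B(y,\rho)}\omega\,dK_L\Big)^2dy .$$
This is the mean square curvature in a random disc, seen through the window.

**Theorem 4.1 (Curvature distortion: Typical networks).** *Let $L$ grow as a power of $n$ smaller than one. With high probability, all curves in a bounded region have length distortion $1+o(1)$. However, $\mathcal D\to0$ if $L\ll n^{2/3}$ and $\mathcal D\to\infty$ if $L\gg n^{2/3}$. If $L/n^{2/3}\to\tau\in(0,\infty)$, then*
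$$\mathcal D\longrightarrow\frac{24}{7\pi\sqrt{C_b}}\,P\,\tau^{3/2}.$$

### 4.2 Smooth averages

At the critical depth we still have $\int f\,dK_L\to0$ for every smooth compactly supported $f$. The curvature in a disc is thus a boundary effect, which suggests the exponent. The metric fluctuates by $\sqrt{L/n}$ and decorrelates over distance $L^{-1/2}$. The boundary therefore contributes about $P\sqrt L$ terms of size $\sqrt{L/n}$ with random signs.

## 5 Formal Statements

### 5.1 Expectations

**Theorem 5.1.** *For every architecture, every compact semialgebraic $M\subset\mathbb R^{n_0}$ and every $0\le j\le n_0$, we have $\mathbb E\,V_j(\mathcal N;M)=c_jV_j(M)$, where*
$$c_j=\Big(\frac2{n_0}\Big)^{j/2}v_j(n_{L+1})\prod_{\ell=1}^L\Big(\frac2{n_\ell}\Big)^{j/2}\mathbb E\,v_j\big(\mathrm{Bin}(n_\ell,\tfrac12)\big).$$
*If all hidden widths are at least $j$, the product over $\ell$ equals*
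$$\exp\Big[-\frac{j(3j+2)}8\sum_\ell n_\ell^{-1}+O_j\Big(\sum_\ell n_\ell^{-2}\Big)\Big].$$

For $j=1$ we recover the exponent $5/8$ of [11]. The prefactor stated there is smaller by $\sqrt2$, corresponding to variance $1/\text{fan-in}$ in the output layer.

### 5.2 Fluctuations

**Theorem 5.2.** *In the setting of §4.1, fix $\varepsilon>0$ and a square $Q$. Let $n\to\infty$ with $n^\varepsilon\le L\le n^{1-\varepsilon}$, and put*
$$\mathcal D_*=\frac{24\,P}{7\pi\sqrt{C_b}}\cdot\frac{L^{3/2}}n .$$

*(a) For every $\delta>0$, with probability tending to one, every rectifiable curve in $Q$ has length distortion under $F_L$ within $n^\delta\sqrt{L/n}$ of $1$.*

*(b) For every $\delta>0$, $\ \mathbb P(\mathcal D\ge(1-\delta)\mathcal D_*)\to1$.*

*(c) If also $L\le n^{2/3+1/4800}$, then $\mathcal D/\mathcal D_*\to1$ in probability, and $\int f\,dK_L\to0$ in probability for each $f\in C_c^\infty(\mathbb R^2)$.*

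We have not optimized the exponent $1/4800$. Its positivity is what allows (c) to cover the critical depth.

## 6 Proof Sketch

Appendix A proves Thm. 5.1 by the argument of §3.4. Appendix B proves Thm. 5.2 in four steps.

First, martingale estimates control the metric uniformly and identify the correlations of Jacobians at distances near $L^{-1/2}$.

Second, we write $\mathcal D$ as a positive integral over frequencies. As in Beck's work on discrepancy [2], averaging over the radius removes the oscillation in the Fourier transform of a disc.

Third, we compare curvature with its linearization. The metric has the borderline Hölder exponent $1/2$ familiar from isometric embeddings [7], and a version of Young's argument [23] applies. Frequencies near $\sqrt L$ contribute $\mathcal D_*$.

Fourth, we treat the lowest frequencies, where the linearization error bound becomes as large as the answer at the critical depth. Here we use that curvature is a martingale in depth, up to an exponentially small correction. This supplies the missing cancellation.

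## 7 Conclusion

Random ReLU networks preserve intrinsic curvature in expectation for every architecture, up to explicit factors. Individual networks lose flatness at depth $n^{2/3}$, well before they distort length. Our fluctuation theorem is limited to planar inputs and equal widths at initialization. For $L>n^{2/3+1/4800}$ we prove the lower bound but not a matching upper bound. We expect $\mathcal D\sim\mathcal D_*$ whenever $1\ll L\ll n$.

## Appendix A. Proof of Theorem 5.1

Let $H$ be the number of hidden neurons. For $e\in\{\max,\min\}^H$, let $\mathcal N^e$ be the network in which neuron $i$ outputs $e_i(z,0)$. For $D\in\{0,1\}^H$, let $\mathcal N_D$ be the affine map in which it outputs $D_iz$.

**Lemma A.1.** *Each $\mathcal N^e$ has the law of $\mathcal N$. For all parameters and inputs $x$, the multisets $\{\mathcal N^e(x)\}_e$ and $\{\mathcal N_D(x)\}_D$ coincide.*

*Proof.* Negating a neuron's incoming weights, bias and outgoing weights exchanges $\max$ and $\min$, and preserves the law of the parameters. The second claim follows by applying $\{\max(z,0),\min(z,0)\}=\{z,0\}$ to the neurons in order. ∎

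The Euler characteristic extends linearly to combinations of indicators of compact semialgebraic sets [22]. Hence, for all $G$ and $y$,
$$\sum_e\chi\{x\in M:G\mathcal N^e(x)=y\}=\sum_D\chi\{x\in M:G\mathcal N_D(x)=y\}.$$
These sets belong to one semialgebraic family, so their Euler characteristics are uniformly bounded. They are empty when $|y|$ exceeds a polynomial in the norms of $G$ and the parameters. We may therefore integrate, obtaining
$$\mathbb EV_j(\mathcal N;M)=\mathbb EV_j(\mathcal N_D;M),$$
where $D$ is uniform and independent of the parameters.

Let $B$ be a random $j\times n_0$ matrix whose law is invariant under right multiplication by orthogonal matrices. On the event that it has rank $j$, we have $B=(BB^\top)^{1/2}O$, where $O$ has uniformly distributed orthonormal rows and is independent of $BB^\top$. Changing variables gives, for any shift $b$,
$$\mathbb E\int\chi(M\cap\{Bx+b=y\})\,dy=\mathbb E\sqrt{\det BB^\top}\cdot\mathbb E\int\chi(M\cap\{Ox=y\})\,dy.$$
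Matrices of smaller rank contribute zero to both sides. Apply this to the linear part of $G\mathcal N_D$ and to a standard Gaussian matrix. It follows that $\mathbb EV_j(\mathcal N_D;M)=c_jV_j(M)$ with $c_j$ independent of $M$.

To find $c_j$, take $M$ to be a unit $j$-cube. As in [11], rotation invariance shows that the layers multiply its volume by independent factors. If layer $\ell$ has $k$ open gates, its factor has mean $(2/n_{\ell-1})^{j/2}v_j(k)$. This gives the product formula.

Finally, $v_j(k)=k^{j/2}(1-j^2/(4k)+O_j(k^{-2}))$. For $k\sim\mathrm{Bin}(n,\frac12)$, the variable $2k/n$ is symmetric about $1$, has variance $1/n$, and has sub-Gaussian tails. Taylor expansion yields
$$(2/n)^{j/2}\,\mathbb Ev_j(k)=1+\frac{j(j-2)}{8n}-\frac{j^2}{2n}+O_j(n^{-2}).\qquad∎$$

## Appendix B. Proof of Theorem 5.2

Enlarge $Q$ to contain the $10$-neighborhood of the supports of $\omega$ and $f$. Fix $\kappa>0$, sufficiently small in terms of $\varepsilon$ and $\delta$. We write $A\lesssim B$ for $|A|\le CB$. We write $A\prec B$, or $A=O_\prec(B)$, for $|A|\le Cn^{C'\kappa}B$ with $C'$ absolute. Set
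$$\eta=\sqrt{L/n},\qquad\Lambda=\sqrt L,\qquad s^2=\eta^2\Lambda,\qquad Z=n^{\varepsilon/40},$$
$$r_0=\frac{n^{-1-\kappa}}\Lambda,\qquad\varpi(r)=\sqrt{\Lambda r+1/n},\qquad[u]=\sup_{x,y}\frac{|u(x)-u(y)|}{\varpi(|x-y|)} .$$
Note that $\eta,\Lambda^{-1}\le Z^{-20}$.

Put $X_\ell=(F_\ell,\sqrt{C_b})$, $R_\ell=DX_\ell$ and $h_\ell=g_\ell-I$. On edges, derivatives take the value from any adjacent cell. The preactivations of layer $\ell+1$ are $z_i=\langle w_i,X_\ell\rangle$, with independent standard Gaussian $w_i$. Thus
$$g_{\ell+1}=\frac1n\sum_i\zeta_i,\qquad\zeta_i=2\cdot1_{z_i>0}\nabla z_i\nabla z_i^\top .$$

We use three standard facts.

**(S)** If $q$ is even and $X\ne0$, then $2\mathbb E[1_{\langle w,X\rangle>0}\,q(w)]=\mathbb Eq(w)$. In particular, $g_\ell(x)$ and $|X_\ell(x)|^2-\ell C_b$ are martingales. We reveal their increments one neuron at a time.

**(G)** If $X,Y$ make angle $\theta$, the event $E$ that $\langle w,X\rangle\langle w,Y\rangle<0$ has probability $\theta/\pi$. Moreover, $\mathbb E[1_E|\langle w,v\rangle|^p]\le C_p\theta|v|^p$, since $E$ depends only on the direction of a planar projection of $w$.

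**(R)** Suppose a martingale has at most $n^2$ steps, predictable variation at most $V$, and increments with $L^p$ norms at most $C_pb$ for all $p$. Then its maximal displacement is $\prec\sqrt V+b$, except with probability smaller than any power of $1/n$. This follows from the Burkholder–Rosenthal inequality [10].

### B.1 Uniform estimates

A neuron *cuts* a set if its preactivation vanishes somewhere on it. Divide $Q$ into grid squares of side comparable to $r_0$.

**Lemma B.1.** *There is $m=m(\kappa)$ such that, with probability $1-O(n^{-100})$, at most $m$ neurons cut each grid square, and the following hold on $Q$ for all $\ell\le L$:*
$$|X_\ell(x)|^2=\big(|x|^2+(\ell+1)C_b\big)(1+O_\prec(\eta)),\qquad[R_\ell]\prec1,$$
$$\|h_\ell\|_\infty+[h_\ell]\prec\eta,\qquad\|g_\ell-g_{\ell-1}\|_\infty+[g_\ell-g_{\ell-1}]\prec n^{-1/2}.$$

*Proof.* For each square $S$ and each $\beta\in\{0,1\}^m$, define a *chain* $R^{S,\beta}_\ell$ as follows. Run the Jacobian recursion with the gates of the center of $S$, except that the $k$th neuron to cut $S$ receives gate $\beta_k$, for $k\le m$. The chains are adapted and polynomially many. As long as at most $m$ neurons cut $S$, they include every Jacobian on $S$.

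Stop at the first layer where a square has more than $m$ cuts, a chain has operator norm above $2$, or $|X_\ell|^2$ at a center differs from its mean by a factor greater than $2$. Before this time, $F_\ell$ is $2$-Lipschitz. For inputs at distance $r$, the angle between their vectors $X_\ell$ therefore satisfies
$$\theta_\ell\lesssim r/\sqrt{\ell+1},\qquad\sum_\ell\theta_\ell\lesssim\Lambda r.\tag{B.1}$$

Outside a negligible event, a new neuron has $|\nabla z|\le\log n$ on $S$. Its conditional probability of cutting $S$ is thus $\lesssim r_0\log n/\sqrt{\ell+1}$. These probabilities sum to $O(n^{-\kappa}\log n)$. More than $m$ cuts therefore occur with probability at most $(Cn^{-\kappa}\log n)^{m+1}$, which allows a union bound when $m$ is large.

In the following recursions we use the central gates. The exceptional gates alter at most $2m$ summands over all layers, each by $O_\prec(1/n)$. Facts (S) and (R) give the claimed bounds on norms at the centers, on the Gram matrix of each chain, and on its one-layer increments.

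Now let $u_\ell$ be the difference of two chains whose centers are at distance $r$. Write a row of $u_{\ell+1}$ as $\sqrt{2/n}\,y$. By (S) and (G), using Frobenius norms,
$$2\mathbb E|y|^2\le|u_\ell|^2+C\theta_\ell,\qquad\mathbb E|y|^4\lesssim|u_\ell|^4+\theta_\ell .$$
Up to and including the first time that $|u_\ell|^2$ exceeds a level $B$, fact (R) gives
$$|u_\ell|^2\le C\Lambda r+O_\prec\big(\eta B+\sqrt{\Lambda r/n}+1/n\big).$$
Since $\eta\le n^{-\varepsilon/2}$, it follows that $|u_\ell|\prec\varpi(r)$.

The difference of the two Gram matrices has martingale increments of conditional variance $\lesssim(|u_\ell|^2+\theta_\ell)/n^2$. By (R), this difference is $\prec\eta\varpi(r)$, and its one-layer increment is $\prec n^{-1/2}\varpi(r)$.

These bounds show that stopping does not occur, except with the stated probability. They extend to all of $Q$ because $\Lambda r_0\le1/n$. ∎

The bound on $h_L$ proves part (a). On the same event, each grid square consists of at most $2^m$ convex cells with boundedly many sides. Hence, for $r\le r_0$:

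**(E)** The edges have total length $O(r)$ in any disc of radius $r$, and their $r$-neighborhood in $Q$ has area $O(r/r_0)$.

Next define
$$\lambda_\ell=\frac2{3\pi}\sqrt{\frac\ell{C_b}},\qquad\Phi(u)=\frac{|u|^2}{2(1+|u|)^2},\qquad\bar C=\nabla^2\Phi .$$
The matrix $\bar C$ is Lipschitz, and $|\bar C(u)|\lesssim(1+|u|)^{-3}$.

**Lemma B.2.** *With probability $1-O(n^{-100})$, for all $\ell\le L$ and all $x,y$ at distance at least $1$ from $\partial Q$ in $Q$ with $|x-y|\le Z/\Lambda$,*
$$\big|R_\ell(x)^\top R_\ell(y)-\bar C(\lambda_\ell(x-y))\big|\le1/Z.$$

*Proof.* The case $\ell=0$ is trivial. Stop as in Lemma B.1. Take grid centers $x,y$ at distance $0<r\le3Z/\Lambda$. Write $X=X_\ell(x)$, $Y=X_\ell(y)$ and $d_\ell=|X-Y|$, and let $\theta$ be the angle between $X$ and $Y$. The arc-cosine formula [5] gives
$$d_{\ell+1}^2=d_\ell^2(1-2\alpha_\ell d_\ell+e_\ell),\qquad\alpha_\ell=\frac{|X||Y|(\sin\theta-\theta\cos\theta)}{\pi d_\ell^3}.$$
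Here $e_\ell$ is an average of $n$ conditionally independent centered variables with all moments bounded. By (R), $e_\ell\prec n^{-1/2}$ and its partial sums are $\prec\eta$. Every product of consecutive factors $1+e_\ell$ is therefore $1+O_\prec(\eta)$.

Put $\tau_\ell=\big||X|-|Y|\big|/d_\ell$. From $d_\ell^2=(|X|-|Y|)^2+4|X||Y|\sin^2(\theta/2)$ we get
$$\alpha_\ell=\frac{(1-\tau_\ell^2)^{3/2}(1+O(\theta^2))}{3\pi\sqrt{|X||Y|}}\lesssim(\ell+1)^{-1/2}.$$
Also,
$$d_{\ell+1}^{-1}=(1+e_\ell)^{-1/2}\big(d_\ell^{-1}+\alpha_\ell(1+O(r+|e_\ell|))\big).$$
Iterating gives $r/d_\ell=(1+O_\prec(Z^{-19}))(1+r\sum_{k<\ell}\alpha_k)$. In particular, $d_\ell\gtrsim r/Z$.

The martingale $|X|^2-|Y|^2$ starts at $O(r)$ and has increments of size $r\sqrt{\ell+1}/n$. By (R), it is $\prec r(1+\eta\sqrt{\ell+1})$. Thus $\tau_\ell\prec Z((\ell+1)^{-1/2}+\eta)$, and so $\sum_{k<\ell}\alpha_k=\lambda_\ell+O_\prec(Z^{-19}\Lambda)$. We conclude that
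$$\tfrac12d_\ell^2=\lambda_\ell^{-2}\Phi(\lambda_\ell(x-y))+O_\prec(Z^{-16}\Lambda^{-2}).$$
The Lipschitz bound extends this to all pairs within distance $2Z/\Lambda$.

Take minus the mixed difference quotient in $x$ and $y$, with step $Z^{-4}/\Lambda$. Since $[R_\ell]\prec1$, the left side becomes $R_\ell(x)^\top R_\ell(y)+O_\prec(Z^{-2})$. The right side becomes $\bar C(\lambda_\ell(x-y))+O_\prec(Z^{-4})$. ∎

Let $T$ be the first layer at which a conclusion of either lemma fails. From now on, martingales are stopped at $T$, and pathwise bounds are asserted before $T$.

### B.2 Linearizing the curvature

Fix a smooth radial probability density $\varphi$ supported in the unit disc. Write $\varphi_t=t^{-2}\varphi(\cdot/t)$ and $u^t=u*\varphi_t$.

Call a real function $v$ *$A$-regular* if $[v]\le A$ and $\int_B|\nabla v|\le An^{-1/2}r$ on every disc $B$ of radius $r\le r_0$. By Lemma B.1 and (E), the entries of $h_\ell^t$ are $O_\prec(\eta)$-regular, and those of $(g_\ell-g_{\ell-1})^t$ are $O_\prec(n^{-1/2})$-regular, uniformly for small $t$.

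**Lemma B.3.** *Let $u,v$ be smooth, with $u$ Hilbert-space valued and $v$ $A$-regular. Let $\Theta$ be supported in a disc of radius $r\in[r_0,1]$, with $|\Theta|\lesssim1$ and $|\nabla\Theta|\lesssim1/r$. Then, taking norms of $u$ on the doubled disc,*
$$\Big|\int\Theta\,u\,\partial v\Big|\prec r^2A\Big(\sqrt{\Lambda/r}\,\|u\|_\infty+\Lambda[u]\Big).$$

*Proof.* We have $|u^t-u|+t|\nabla u^t|\lesssim[u]\varpi(t)$, and similarly for $v$. Let $I(t)=\int\Theta u^t\partial v^t$. Then $|I(r)|\lesssim rA\varpi(r)\|u\|_\infty$, and
$$I(t/2)-I(t)=\int\Theta(u^{t/2}-u^t)\,\partial v^{t/2}-\int\partial(\Theta u^t)\,(v^{t/2}-v^t).$$
This has norm $\lesssim r^2A\big([u]\varpi(t)^2/t+\|u\|_\infty\varpi(t)/r\big)$.

For $t\asymp r_0$, the same identity and bound hold for $I(0)-I(t)$, because $\int_{\operatorname{supp}\Theta}|\nabla v|\lesssim r^2An^{-1/2}/r_0$. Sum over the $O(\log n)$ dyadic scales, using $\varpi(t)^2\prec\Lambda t$ for $t\ge r_0$. ∎

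By Liouville's formula, the curvature measure of a smooth planar metric is
$$\partial_2\Big(\frac{\sqrt{\det g}}{g_{11}}\Gamma^2_{11}\Big)-\partial_1\Big(\frac{\sqrt{\det g}}{g_{11}}\Gamma^2_{12}\Big)=\operatorname{div}\big(a(g)\,\partial g\big),$$
where $a$ is a smooth tensor-valued function.

Christiansen [6, Thm. 4.15] proved that if a positive definite metric is constant on the cells of a triangulation and has continuous tangential components, then the curvature measures of its mollifications converge to its angle defect measure. Writing $K_\ell(f)=\int f\,dK_\ell$, we obtain
$$K_\ell(f)=-\lim_{t\to0}\int\nabla f\cdot a(g_\ell^t)\,\partial h_\ell^t.\tag{B.2}$$
Replacing $a(g_L^t)$ by $a(I)$ gives the linearized curvature
$$K^{\rm lin}(f)=-\tfrac12\int h_L:\operatorname{cof}\nabla^2f,$$
where $\operatorname{cof}$ is the cofactor matrix and the colon is the entrywise inner product.

Put $\mu=\omega K_L$ and $\mu^{\rm lin}=\omega K^{\rm lin}$. Plancherel's theorem and the asymptotics of the Bessel function $J_1$ give
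$$\mathcal D=\frac1{4\pi^2}\int|\hat\mu(\xi)|^2\gamma(\xi)\,d\xi,\qquad0\le\gamma(\xi)\lesssim(1+|\xi|)^{-3},\qquad|\xi|^3\gamma(\xi)\to2P,\tag{B.3}$$
where $\gamma(\xi)=\mathbb E_\rho\big(2\pi\rho J_1(\rho|\xi|)/|\xi|\big)^2$ and the limit is as $|\xi|\to\infty$.

Let $N_r(\nu)=r^3\|\nu*\varphi_r\|_2^2$. Since $\hat\varphi\ge1/2$ on the unit disc, the shell $1/(2r)<|\xi|\le1/r$ contributes $O(N_r(\mu))$ to (B.3), and the unit disc contributes $O(N_1(\mu))$.

**Proposition B.4.** *For $0<r\le1$,*
$$N_r(\mu-\mu^{\rm lin})\prec s^2(\eta^2+s^2r),\tag{B.4}$$
$$N_r(\mu^{\rm lin})\prec\frac{s^2}{\Lambda r},\qquad\mathbb E\big[1_{T>L}N_r(\mu^{\rm lin})\big]\prec s^2\Big(\Lambda r+\frac1L\Big).\tag{B.5}$$

*Proof.* Use the test function $f=\omega\,\varphi_r(x-\cdot)$. For $r\ge r_0$, apply Lemma B.3 with $u=a(g_L^t)-a(I)$. It gives
$$K_L(f)-K^{\rm lin}(f)\prec r^{-1}\eta^2\big(\sqrt{\Lambda/r}+\Lambda\big).$$
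For $r<r_0$, property (E) bounds this difference by $O_\prec(r^{-2}\eta^2n^{-1/2})$ and shows that it vanishes outside a set of $x$ of area $O(r/r_0)$. Squaring and integrating proves (B.4).

The first bound in (B.5) follows from $K^{\rm lin}(f)\prec\eta r^{-2}$.

For the second, $K^{\rm lin}(f)$ is a martingale sum with increments $(q-\mathbb Eq)/n$, where
$$q=-\int\nabla u^\top(\operatorname{cof}\nabla^2f)\nabla u,\qquad u=\max(z,0).$$
The matrix $\operatorname{cof}\nabla^2f$ is divergence free, so subtracting a constant vector from $\nabla u$ does not change $q$. Subtracting the average of $\nabla u$ on $B(x,r)$ and using (G), we get
$$\mathbb E[q^2\mid F_\ell]\lesssim r^{-4}\Big(\operatorname*{avg}_{y,y'\in B(x,r)}|R_\ell(y)-R_\ell(y')|^4+\frac r{\sqrt{\ell+1}}\Big).$$
The integral in $x$ of the average is $\prec\Lambda^2r^2+\Lambda r/n$. This follows from $[R_\ell]\prec1$, together with (E) when $r<r_0$. Summing the variances and using $\Lambda/n=s^2/L$ completes the proof. ∎

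### B.3 The main term

Choose a smooth radial cutoff $0\le b\le1$ that equals one for $2\Lambda Z^{-1/10}\le|\xi|\le\Lambda Z^{1/10}$. Let it vanish outside $\Lambda Z^{-1/10}\le|\xi|\le2\Lambda Z^{1/10}$ and satisfy $|\nabla^kb|\le C_k|\xi|^{-k}$. Let $\mathcal D_{\rm mid}$ be the integral (B.3) with $b^2$ inserted.

**Proposition B.5.** *$\mathcal D_{\rm mid}/\mathcal D_*\to1$ in probability.*

*Proof.* **Reduction to a local martingale.** Define $\Psi$ by $\hat\Psi=|\xi|^{-3/2}b$, and put $\psi=-\frac12\operatorname{cof}\nabla^2\Psi$. Then
$$\mathcal D_{\rm mid}=(2P+o(1))\|\mu*\Psi\|_2^2 .$$
By (B.4), replacing $\mu$ by $\mu^{\rm lin}$ changes this norm by $o(s)$. A dyadic decomposition gives
$$\|\psi\|_1^2\lesssim Z^{1/10}\Lambda,\qquad(\|\Psi\|_1+\|\nabla\Psi\|_1)^2\lesssim Z^{1/10}/\Lambda .$$
It also allows us to truncate $\Psi$ smoothly at radius $Z^{1/5}/\Lambda$, with errors smaller than any power of $1/n$. Since $\omega$ is smooth and $h_L\prec\eta$,
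$$\|\mu^{\rm lin}*\Psi-\omega U\|_2=o(s),\qquad U(x)=\int h_L(y):\psi(x-y)\,dy .$$

**Covariances.** Let $|x-x'|\le Z/(2\Lambda)$. In a neuron's contributions to $U(x)$ and $U(x')$, replace $1_{z(y)>0}$ by $1_{z(x)>0}$. By (G), the $L^2$ error is $\lesssim n^{-1}\|\psi\|_1\sqrt{Z/\Lambda}$. The conditional means are $\prec n^{-1}\eta\|\psi\|_1$, because $\int\psi=0$.

Fact (S), Wick's formula and Lemma B.2 now show that the predictable covariation of $U(x)$ and $U(x')$ is $\Sigma(x-x')+o(s^2)$, where
$$\Sigma(x-x')=\frac4n\sum_{\ell<L}\iint\operatorname{tr}\big[\psi(x-y)\,C_\ell\,\psi(x'-y')\,C_\ell\big]\,dy\,dy',\qquad C_\ell=\bar C(\lambda_\ell(y-y')).$$
If $|x-x'|\ge\sqrt Z/\Lambda$, then $|C_\ell|\lesssim Z^{-3/4}$ for $\ell\ge L/\sqrt Z$. In this case $\Sigma(x-x')\lesssim s^2Z^{1/10-1/2}=o(s^2)$.

**The constant.** Put $\mathsf G(t)=\int\bar C_{11}(u,t)^2\,du$. We have $\hat\psi=\frac12\hat\Psi\,\xi^\perp\otimes\xi^\perp$, so Plancherel's theorem and rotation invariance give, up to the truncation error,
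$$\Sigma(0)=\frac1{2\pi n}\sum_{\ell<L}\lambda_\ell\int_0^\infty b(\lambda_\ell k)^2\,k^2\,\hat{\mathsf G}(k)\,dk .$$
By Lemma B.2, $\bar C_{11}$ is a limit of Gram kernels. It and its square are therefore positive definite, and $\hat{\mathsf G}\ge0$.

For $t\ne0$, the identity $\partial_{22}\bar C_{11}=\partial_{11}\bar C_{22}$ and integration by parts give
$$\mathsf G''(t)=2\int\big[(\partial_2\bar C_{11})^2-\partial_1\bar C_{11}\,\partial_1\bar C_{22}\big](u,t)\,du .$$
The third derivatives of $\Phi$ are $O((1+|u|)^{-4})$, so $\mathsf G$ is $C^2$ and the formula extends to $t=0$. On that line, for $u>0$,
$$\partial_2\bar C_{11}=0,\qquad\bar C_{11}=\frac{1-2u}{(1+u)^4},\qquad\bar C_{22}=\frac1{(1+u)^3}.$$
Consequently,
$$\int_0^\infty k^2\hat{\mathsf G}\,dk=-\pi\mathsf G''(0)=4\pi\int_0^\infty\Big(\frac{36}{(1+u)^9}-\frac{18}{(1+u)^8}\Big)du=\frac{54\pi}7 .$$
Since $\sum_{\ell<L}\lambda_\ell\sim4L^{3/2}/(9\pi\sqrt{C_b})$, dominated convergence gives
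$$\Sigma(0)\sim\frac{12\,s^2}{7\pi\sqrt{C_b}}.$$

**Concentration.** The increments of $U(x)$ have $L^p$ norms $\lesssim\|\psi\|_1/n$. Hence Lyapunov's condition holds, and Rosenthal's inequality bounds all moments of $U(x)/s$.

Consider any sequence of pairs with $\sqrt Z\le\Lambda|x-x'|\le Z/2$. By the martingale central limit theorem [10, Cor. 3.1], $(U(x),U(x'))/\sqrt{\Sigma(0)}$ tends to a pair of independent standard Gaussians. Thus $\operatorname{Cov}(U(x)^2,U(x')^2)=o(s^4)$ uniformly over such pairs.

In a square of side $Z/(4\Lambda)$, all but a vanishing fraction of pairs are of this kind. The integral of $\omega^2U^2$ over the square therefore has standard deviation $o(s^2)$ times its area. Summing over squares gives $\int\omega^2U^2=\Sigma(0)+o(s^2)$ in $L^1$. Finally, $2P\,\Sigma(0)\sim\mathcal D_*$. ∎

Since $\mathcal D\ge\mathcal D_{\rm mid}$, this proves part (b).

### B.4 Low frequencies at the critical depth

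**Lemma B.6.** *On $\{T>\ell\}$, $\ \mathbb E[K_{\ell+1}(f)\mid F_\ell]=(1-2^{-n})K_\ell(f)$.*

*Proof.* Fix the parameters of layer $\ell+1$ and consider its $2^n$ max/min variants. On each cell of a common subdivision, they give the same multiset of affine maps as the $2^n$ choices of frozen gates. Angles add over cells, so the two families have the same average curvature measure. We may therefore freeze the gates at random.

If all gates are closed, the curvature vanishes. Otherwise, the linear part of the layer is a Gaussian matrix. Such a matrix preserves the expected angle between two nonzero vectors. Indeed, the angle divided by $\pi$ is the probability that an isotropic linear form gives them opposite signs, and composing such a form with a Gaussian matrix leaves it isotropic. This is Fáry's averaging argument [9]. Apply it to every corner of every cell of $F_\ell$. ∎

**Proposition B.7.** *Let $n^{1/2}\le L\le n^{3/4}$ and take $\varepsilon=1/4$. Uniformly over smooth $f$ with fixed compact support and $\|f\|_{C^2}\le1$,*
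$$\mathbb E\big[1_{T>L}K_L(f)^2\big]\prec\eta^2+s^4Z^{-1/2}.$$

*Proof.* **Reduction to one neuron.** If $T>\ell$, the next layer cuts each of $O(r_0^{-2})$ cells by at most $n$ lines. Hence $|K_{\ell+1}|(Q)\lesssim n^6$. By Lemma B.6 and the bound $\mathbb P(T\le L)\lesssim n^{-100}$, it suffices to estimate
$$\sum_{\ell<L}\mathbb E\big[1_{T>\ell+1}(K_{\ell+1}(f)-K_\ell(f))^2\big].$$

Condition on $F_\ell$, and write $g=g_\ell$ and $\Delta=g_{\ell+1}-g_\ell$. Expand (B.2) in $\Delta$. The linear term is $\mathcal L_t(\Delta)$, where
$$\mathcal L_t(\zeta)=-\int\nabla f\cdot\big(a'(g^t)[\zeta^t]\,\partial g^t+a(g^t)\,\partial\zeta^t\big).$$
By Lemmas B.1 and B.3, the remainder is $\prec\Lambda/n$, uniformly in $t$. Its squares sum to $O_\prec(s^4/L)$.

Moreover, $\mathcal L_t(\Delta)$ is a centered average of $n$ independent copies of $\mathcal L_t(\zeta)$, where $\zeta=2\cdot1_{z>0}\nabla z\nabla z^\top$. By Fatou's lemma, it remains to prove, uniformly for small $t$, that
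$$\|\mathcal L_t(\zeta)\|_{L^2}\prec1+\eta\Lambda\times\begin{cases}1,&\ell<L/Z,\\ Z^{-1/4},&\ell\ge L/Z.\end{cases}\tag{B.6}$$

After integration by parts, $\mathcal L_t(\zeta)$ is a term bounded in $L^2$ plus finitely many terms of the form $\int p\,\zeta_{ij}^t\,\partial v$. Here $v$ is an entry of $h_\ell^t$, and $p$ is a first derivative of $f$ times a smooth function of $g^t$. Thus $|p|\lesssim1$ and $[p]\prec\eta+\Lambda^{-1/2}\lesssim1/Z$.

Regard $\zeta$ as a function with values in $L^2$ of the neuron's weights. It is bounded, and $[\zeta]\prec1$ by (G). Lemma B.3 gives the first case of (B.6).

**Localization.** Now let $\ell\ge L/Z$. Use a partition of unity by bumps $\Theta$ of radius $r_1=Z/(10\Lambda)$. We must bound each localized term in $L^2$ by
$$O_\prec\big(r_1^2\eta\Lambda Z^{-1/4}\big).\tag{B.7}$$

First replace the gate by its value at the center of the bump. By (G), the resulting change in $\zeta$ has $L^2$-valued supremum and seminorm $\prec\sqrt{r_1}\le Z^{-1/4}$. Lemma B.3 shows that its contribution satisfies (B.7).

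Bounding the frozen gate by one, we are left with the Gaussian quadratic form $w^\top\Xi w$, where
$$\Xi=\int\Theta\,p\,(R^i\otimes R^j)^t\,\partial v$$
and $R^1,R^2$ are the columns of $R_\ell$. Its mean is $\int\Theta\,p\,g_{ij}^t\,\partial v$, which is $\prec r_1^2\eta\Lambda Z^{-1/2}$ by Lemma B.3. Its variance is at most $2\|\Xi\|_F^2$.

**Decorrelation.** Subdivide again by a partition of unity at scale $r_2=Z^{-1/2}/\Lambda$, with lattice centers $x_k$. On the $k$th piece, write
$$R^i\otimes R^j=R^i(x_k)\otimes R^j+(R^i-R^i(x_k))\otimes R^j(x_k)+(R^i-R^i(x_k))\otimes(R^j-R^j(x_k)).$$
The last term has supremum $\prec Z^{-1/2}$ and seminorm $\prec Z^{-1/4}$ there. By Lemma B.3, its total contribution satisfies (B.7).

The first term contributes $\sum_kR^i(x_k)\otimes Y_k$, where Lemma B.3 gives $|Y_k|\prec r_2^2\eta\Lambda Z^{1/4}$. We have $\lambda_\ell r_1\gtrsim\sqrt Z$ and $\lambda_\ell r_2\lesssim1$. By Lemma B.2 and the integrability of $\bar C$, the average of $|\langle R^i(x_k),R^i(x_{k'})\rangle|$ over $k,k'$ is therefore $O(1/Z)$. Hence
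$$\Big\|\sum_kR^i(x_k)\otimes Y_k\Big\|_F^2\prec(r_1^2\eta\Lambda)^2\,Z^{1/2}Z^{-1}.$$
The second term is handled in the same way. This proves (B.7), and with it (B.6). ∎

### B.5 Proof of part (c)

By Proposition B.5, we must show that the frequencies where $b\ne1$ contribute $o(s^2)$ to (B.3), in probability.

Frequencies above $n^{20}$ contribute $O(n^{12-20})=o(s^2)$, since $|\hat\mu|\lesssim n^6$. There are $O(\log n)$ remaining dyadic shells. On those where $b\ne1$, either $\Lambda r\lesssim Z^{-1/10}$ or $\Lambda r\gtrsim Z^{1/10}$. By (B.5), the total contribution of $\mu^{\rm lin}$ on these shells is $o(s^2)$ in probability. Passing to subsequences, we may treat two ranges of $L$ separately.

Suppose first that $L\le n^{1/2}$. Then $s^2\le n^{-1/4}$, and (B.4) makes $\mu-\mu^{\rm lin}$ negligible on all shells. Also, Lemma B.3 gives $K_L(f)\prec\eta+s^2$, so $K_L(f)\to0$.

Suppose next that $n^{1/2}\le L\le n^{2/3+1/4800}$. We may take $\varepsilon=1/4$, so that $Z=n^{1/160}$ and $s^2\le Z^{1/20}$. Then (B.4) makes $\mu-\mu^{\rm lin}$ negligible on the shells with $|\xi|\ge Z^{1/10}$.

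For smaller frequencies, apply Proposition B.7 to the real and imaginary parts of $\omega(x)e^{-i\xi\cdot x}$, whose $C^2$ norms are $O(Z^{1/5})$. On $\{T>L\}$, the expected contribution of these frequencies is
$$\prec Z^{2/5}\big(\eta^2+s^4Z^{-1/2}\big)\le s^2\big(Z^{2/5}/\Lambda+Z^{-1/20}\big),$$
which is $o(s^2)$ for small $\kappa$. The same proposition gives $K_L(f)\to0$ in probability. ∎
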